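# A Counting Proof that Spectral Cropping Preserves Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral cropping forms a view of a graph from the nodes that lie near a given node in a Laplacian embedding. Ghose, Zhang, Hao and Coates (2023) support this augmentation with a theorem on the two-class stochastic block model: with high probability, the crop and the ego-network of a node both carry that node's label. Their proof uses a norm bound for random matrices and the Davis–Kahan theorem. We give a proof that uses neither. It consists of a count of common neighbours, one Rayleigh quotient, and the eigenvector equation applied twice. It covers both the normalized and the unnormalized Laplacian, holds for all nodes at once with exponentially small failure probability, and shows that the crop contains no node of the wrong class.

## 1 Introduction

Contrastive learning trains an encoder to give similar representations to two *views* of one sample. This is sensible when the views retain the sample's label. For graphs, Ghose et al. (2023) proposed the *spectral crop*, which selects nodes by their entries in the second and third Laplacian eigenvectors. Their main theorem says that this view retains the label in a stochastic block model (SBM).

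The usual way to prove such a statement is by perturbation. One diagonalizes an expected matrix, bounds the norm of the noise, applies the Davis–Kahan theorem, and converts the resulting Euclidean estimate into information about single nodes. When the edge probabilities are fixed, as they are in this theorem, all four steps can be skipped. Table 1 compares the approaches.

**Table 1:** Ways to control eigenvectors in the SBM. The three middle rows also apply to sparser graphs.

| Approach | Matrix | Random input | Eigenvector argument | Nodes controlled |
|---|---|---|---|---|
| Ghose et al. (2023) | adjacency | operator norm | Davis–Kahan | most |
| Rohe et al. (2011) | normalized Laplacian | Frobenius norm, after squaring | Davis–Kahan | most |
| Su et al. (2020) | normalized Laplacian | operator norm and further estimates | perturbation, then iterative refinement | all |
| Deng et al. (2021) | both Laplacians | operator norm and further estimates | Davis–Kahan and leave-one-out | all |
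| This paper | both Laplacians | binomial tails | substitution | all |

**Contributions.** *First*, we give a short proof of the theorem whose only outside ingredients are Hoeffding's inequality and the Rayleigh principle. It needs no estimate of the third eigenvalue or eigenvector. *Second*, the same proof strengthens the conclusion: at the explicit radius $N^{-1/2}$, every crop lies entirely within one class. *Third*, we recover the supplementary claims of Ghose et al. that crops are large and that differently labelled crops are not isomorphic.

## 2 Related Work

**Perturbation proofs.** The textbook analysis of the SBM combines a norm bound with Davis–Kahan (Vershynin, 2018, Section 4.5). Ghose et al. (2023, Appendix 10) take this route, using the bound of Vu (2007). Their computation is carried out for the adjacency matrix, and it handles the third eigenvector by scaling it down. We work with the Laplacian and the unscaled eigenvectors that appear in their statement.

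Exact recovery from eigenvectors is known in several settings, through Balakrishnan et al. (2011), Abbe et al. (2020), Su et al. (2020) and Deng et al. (2021). The last of these assumes equal within-class probabilities. These works add an entrywise analysis to the perturbation argument.

**Squares, powers and common neighbours.** The closest earlier idea is due to Rohe et al. (2011). They observe that the square of the normalized adjacency matrix concentrates in Frobenius norm although the matrix itself does not, and they apply Davis–Kahan to the square. That common-neighbour counts control the spectrum goes back to Thomason (1987) and Chung et al. (1989). Our counting condition is a version of the one for several classes in Bolla (2015). Mukherjee and Zhang (2022) and Mao and Zhang (2023) study spectral projections through matrix powers and polynomials, together with norm bounds.

**Where this proof stands.** We borrow three further ideas. The test vector is the normalized-cut vector of Shi and Malik (2000). Solving the eigenvector equation for one entry, when the eigenvalue lies below the degrees, appears in von Luxburg et al. (2008) and Deng et al. (2021). The link between block structure in a random walk and piecewise constant eigenvectors is from Meilă and Shi (2001).

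We do not claim as new that the Fiedler vector separates the classes. The contribution is the short route to it: applying the square directly to the eigenvector makes the perturbation argument unnecessary.

## 3 Cropping on the Stochastic Block Model

Fix $1\ge p>q>z>0$ and put
$$
B=\begin{pmatrix}B_{00}&B_{01}\\ B_{10}&B_{11}\end{pmatrix}=\begin{pmatrix}p&z\\ z&q\end{pmatrix}.
$$
The graph $G$ has two classes $V_0,V_1$ of $N$ nodes each, and $Y(i)=a$ for $i\in V_a$. Edges are independent, and $\{i,j\}$ is present with probability $B_{Y(i)Y(j)}$. Loops may be allowed, as in Ghose et al., or forbidden. Let $A$ be the adjacency matrix, $d_i=\sum_kA_{ik}$, and $D=\operatorname{diag}(d_i)$. Write $\bar d_0=p+z$ and $\bar d_1=q+z$.

We treat both Laplacians at once by setting
$$
L=M^{-1/2}(D-A)M^{-1/2},\qquad M=\operatorname{diag}(m_i).
$$

- For the **normalized** Laplacian, $m_i=d_i$, and we put $\bar m_a=\bar d_a$.
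- For the **unnormalized** Laplacian, $m_i=N$, and we put $\bar m_a=1$. Here $L=(D-A)/N$, which has the same eigenvectors as $D-A$.

Let $u_1,u_2,\dots$ be any orthonormal eigenbasis of $L$, in ascending order of eigenvalue. The crop of radius $\epsilon$ around $v$ is
$$
C_\epsilon(v)=\{i:\|\phi(i)-\phi(v)\|_2\le\epsilon\},\qquad \phi(i)=(u_2(i),u_3(i)).
$$
The ego-network $E_{k,v}(G)$ consists of the nodes within graph distance $k$ of $v$. We identify a node set $S$ with its induced subgraph. Its label $Y(S)$ is the label of a strict majority of its nodes, when there is one.

## 4 Theoretical Analysis

### 4.1 Label preservation

**Theorem 1.** *There are $K,\kappa>0$, depending only on $p,q,z$, such that the following holds with probability at least $1-Ke^{-\kappa N}$. For either Laplacian, every node $v$ and every $0<\epsilon\le N^{-1/2}$, we have $C_\epsilon(v)\subseteq V_{Y(v)}$ and*
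$$
Y(E_{k,v}(G))=Y(C_\epsilon(v))=Y(v)\qquad\text{for }k\in\{0,1\}.
$$

Choosing $v$ uniformly at random gives Theorem 1 of Ghose et al., with $f(N)=Ke^{-\kappa N}$, $\epsilon=N^{-1/2}$ and $k_{\max}=1$. This is the value of $k_{\max}$ in their proof. As they note, it cannot be raised for fixed $p,q,z$: with high probability the 2-ego-network is the whole graph, where the classes tie.

The proof uses the randomness of $G$ only through the following condition. Call $G$ **$\delta$-typical** if, for all $a,b,c\in\{0,1\}$ and all distinct $i\in V_a$, $j\in V_b$,
$$
\Big|\frac1N\sum_{k\in V_c}A_{ik}-B_{ac}\Big|\le\delta,
\qquad
\Big|\frac1N\sum_{k\in V_c}A_{ik}A_{kj}-B_{ac}B_{cb}\Big|\le\delta. \tag{1}
$$

**Lemma 1.** *There are $\delta_0,K_0>0$, depending only on $p,q,z$, with the following property. Suppose that $0<\delta\le\delta_0$, $N\ge\delta^{-2}$, and $G$ is $\delta$-typical. Then, after possibly replacing $u_2$ by $-u_2$, every node $i$ satisfies*
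$$
\big|\sqrt N\,u_2(i)-\beta_{Y(i)}\big|\le K_0\delta,
\qquad\text{where}\quad
(\beta_0,\beta_1)=\frac{(\sqrt{\bar m_1},\,-\sqrt{\bar m_0})}{\sqrt{\bar m_0+\bar m_1}}.
$$

The idea is that two nodes of one class have different neighbours, but nearly the same number of two-step walks to each other node. Applied twice, the eigenvector equation expresses an entry as a sum over those walks. The eigenvector is therefore nearly constant on each class, and orthogonality to $u_1$ forces the two constants apart. The third eigenvector can only increase distances in the embedding, so it cannot bring a wrong node into a crop. Appendix A gives the complete proof.

### 4.2 Size and distinctness of the crops

The supplement of Ghose et al. also discusses how large the crops are and whether they can be isomorphic. To cover its variants, let $C^\theta(v)$ be the crop of radius $N^{-1/2}$ in the embedding $(u_2,\theta u_3)$, for $0\le\theta\le1$. The crop of Theorem 1 has $\theta=1$. Their supplement first omits the third eigenvector, which is $\theta=0$, and then gives it a relative weight of order $N^{-1/2}$.

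**Theorem 2.** *Let $s_0=1+\lceil 8(p-q)^{-2}\log N\rceil$. With probability $1-O(N^{-3})$, the following hold for either Laplacian and all $\theta\in[0,1]$.*

1. *Every $v$ has $C^\theta(v)\subseteq V_{Y(v)}$. There is a set $X$ of at most $16\theta^2N$ nodes such that $C^\theta(v)\supseteq V_{Y(v)}\setminus X$ for every $v\notin X$.*
2. *For each $0<\eta\le1$, the fraction of nodes $v$ with $|C^\theta(v)|\le\eta N$ is at most $9\eta^{2/3}$.*
3. *If $|C^\theta(v)|\ge s_0$, then $C^\theta(v)$ is not isomorphic to $C^\theta(v')$ for any $v'$ with $Y(v')\ne Y(v)$.*

By part 2, Theorem 1 does not rely on shrinking the crop to its centre: most crops have linear size. By parts 2 and 3, with probability tending to one, the crop of a random node is not isomorphic to any crop from the other class. When $\theta=O(N^{-1/2})$, part 1 improves this probability to $1-O(1/N)$, and the crop then misses only $O(1)$ nodes of its class. When $\theta=0$, every crop equals its class.

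## 5 Conclusion

Label preservation by the spectral crop follows from counting neighbours and common neighbours. The argument treats both Laplacians together and controls every node directly. It makes use of the fixed edge probabilities in the theorem. It does not reach graphs of logarithmic degree, where most pairs have no common neighbour and the entrywise methods of Section 2 remain the appropriate tools.

# Supplementary Materials

**Contents.** Appendix A proves Lemma 1 and Theorem 1. Appendix B proves Theorem 2 and is not needed for the main theorem.

## A Proof of Label Preservation

### A.1 Tools and notation

We use two standard facts.

- **Hoeffding's inequality** (Hoeffding, 1963). If $S$ is a sum of $n$ independent $\{0,1\}$-valued variables and $t>0$, then each of $\Pr(S-\mathbb ES\ge t)$ and $\Pr(S-\mathbb ES\le-t)$ is at most $e^{-2t^2/n}$.
- **The Rayleigh principle.** The second smallest eigenvalue of the symmetric matrix $L$ is at most $h^TLh/h^Th$ for every nonzero $h\perp u_1$.

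Constants in $O(\cdot)$ depend only on $p,q,z$. In particular, they do not depend on $\delta$, $N$, the graph or the node.

### A.2 Proof of Lemma 1

This proof is deterministic. We take $\delta_0$ sufficiently small in terms of $p,q,z$. By (1), for $i\in V_a$,
$$
d_i/N=\bar d_a+O(\delta),\qquad m_i/N=\bar m_a+O(\delta). \tag{2}
$$
Also by (1), any two nodes have a common neighbour, so $G$ is connected. Since
$$
y^T(D-A)y=\sum_{i<j}A_{ij}(y_i-y_j)^2,
$$
the matrix $L$ is positive semidefinite and $u_1$ is a multiple of $M^{1/2}\mathbf 1$.

Let $\lambda\ge0$ be the eigenvalue of $u_2$. Put $x=NM^{-1/2}u_2$ and $w_i=d_i-\lambda m_i$. The relations $Lu_2=\lambda u_2$, $u_2\perp u_1$ and $\|u_2\|_2=1$ become
$$
w_ix_i=\sum_kA_{ik}x_k,\qquad \sum_im_ix_i=0,\qquad \sum_im_ix_i^2=N^2. \tag{3}
$$
The last relation and (2) give $\|x\|_2=O(\sqrt N)$. Hence $\|x\|_1=O(N)$ by Cauchy–Schwarz.

**Step 1: the weights $w_i$ are of order $N$.** Let $\sigma_a=\sum_{i\in V_a}m_i=N^2(\bar m_a+O(\delta))$. Let $y$ equal $1/\sigma_0$ on $V_0$ and $-1/\sigma_1$ on $V_1$, so that $M^{1/2}y\perp u_1$. By (1), the number of edges between the classes is $e_{01}=N^2(z+O(\delta))$. The Rayleigh principle and $\bar m_0\ge\bar m_1$ give
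$$
\lambda\le\frac{y^T(D-A)y}{y^TMy}=e_{01}\Big(\frac1{\sigma_0}+\frac1{\sigma_1}\Big)\le\frac{2z}{\bar m_1}+O(\delta).
$$

Put $\bar w_a=\bar d_a-\lambda\bar m_a$. In the unnormalized case, $\bar w_a=\bar d_a-\lambda$ with $\lambda\le 2z+O(\delta)$. In the normalized case, $\bar w_a=(1-\lambda)\bar d_a$ with $\lambda\le 2z/(q+z)+O(\delta)$. Since $\bar d_a\ge q+z$, both cases give
$$
\bar w_a\ge q-z-O(\delta)\ge (q-z)/2.
$$
By (2), $w_i/N=\bar w_a+O(\delta)$ for $i\in V_a$. Thus $w_i>0$ and
$$
N/w_i=1/\bar w_a+O(\delta),\qquad 1/\bar w_a=O(1). \tag{4}
$$

**Step 2: $x$ is nearly constant on each class.** Substituting the first equation of (3) into itself gives
$$
x_i=\frac1N\sum_jT_{ij}x_j,
\qquad
T_{ij}=\frac N{w_i}\cdot\frac1N\sum_k\frac N{w_k}A_{ik}A_{kj}.
$$
By (4), every $T_{ij}$ is $O(1)$. For distinct $i\in V_a$ and $j\in V_b$, split the sum over $k$ by class. Then (1) and (4) give
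$$
T_{ij}=t_{ab}+O(\delta),\qquad t_{ab}=\sum_{c\in\{0,1\}}\frac{B_{ac}B_{cb}}{\bar w_a\bar w_c}=O(1).
$$
Define $\xi_a=\frac1N\sum_jt_{a,Y(j)}x_j$, which is $O(1)$. For $i\in V_a$, treating the term $j=i$ separately, we obtain
$$
|x_i-\xi_a|\le O(\delta)\frac{\|x\|_1}N+O(1)\frac{|x_i|}N=O(\delta+N^{-1/2})=O(\delta). \tag{5}
$$

**Step 3: the two constants.** Put $\alpha_a=\sqrt{\bar m_a}\,\xi_a$. By (2) and (5), for $i\in V_a$,
$$
\sqrt N\,u_2(i)=\sqrt{m_i/N}\;x_i=\alpha_a+O(\delta).
$$
Dividing the last two equations of (3) by $N^2$ and using (2) and (5) again gives
$$
\sqrt{\bar m_0}\,\alpha_0+\sqrt{\bar m_1}\,\alpha_1=O(\delta),\qquad \alpha_0^2+\alpha_1^2=1+O(\delta).
$$
So the component of $(\alpha_0,\alpha_1)$ in the direction $(\sqrt{\bar m_0},\sqrt{\bar m_1})$ is $O(\delta)$. Its component along the perpendicular unit vector $(\beta_0,\beta_1)$ must then be $\pm1+O(\delta)$. Hence $(\alpha_0,\alpha_1)=\pm(\beta_0,\beta_1)+O(\delta)$, which proves the lemma. ∎

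### A.3 Proof of Theorem 1

Since $\beta_0^2+\beta_1^2=1$ and $\beta_0>0>\beta_1$, we have $\beta_0-\beta_1>1$. Fix $0<\delta\le\min(\delta_0,1/4)$, depending only on $p,q,z$, so that for both Laplacians
$$
\beta_0-\beta_1-2K_0\delta>1\qquad\text{and}\qquad q-\delta>z+\delta. \tag{6}
$$
We may assume $N\ge\delta^{-2}$, since smaller $N$ are covered by enlarging $K$.

**The graph is typical.** In each sum in (1), replace the terms with $k=i$ or $k=j$ by fresh independent Bernoulli variables with the same mean as the other terms. This changes the sum by at most $2\le\delta N/2$. The remaining terms involve disjoint sets of edges, so the new sum is binomial, with mean $NB_{ac}$ or $NB_{ac}B_{cb}$. There are at most $8N^2$ sums. Hoeffding's inequality with $t=\delta N/2$ and a union bound give
$$
\Pr(G\text{ is not }\delta\text{-typical})\le16N^2e^{-\delta^2N/2}\le Ke^{-\kappa N},
$$
with $\kappa=\delta^2/4$ and a suitable $K$. Assume from now on that $G$ is $\delta$-typical.

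**The crop.** If $Y(i)\ne Y(v)$, then Lemma 1 and (6) give
$$
|u_2(i)-u_2(v)|\ge\frac{\beta_0-\beta_1-2K_0\delta}{\sqrt N}>N^{-1/2}. \tag{7}
$$
Thus $v\in C_\epsilon(v)\subseteq V_{Y(v)}$ whenever $0<\epsilon\le N^{-1/2}$, and so $Y(C_\epsilon(v))=Y(v)$.

**The ego-network.** We have $E_{0,v}(G)=\{v\}$. By (1), $E_{1,v}(G)$ has at least $(q-\delta)N$ nodes from the class of $v$ and at most $(z+\delta)N$ from the other class. By (6), its label is $Y(v)$. ∎

## B Proof of Theorem 2

Choose $\delta$ as in A.3, with the further requirement $2K_0\delta\le1/2$. Assume that $N\ge\delta^{-2}$ and that $G$ is $\delta$-typical, which fails with exponentially small probability. Write $\epsilon=N^{-1/2}$.

By Lemma 1, the values of $u_2$ within a class differ by at most $\epsilon/2$. Therefore
$$
Y(i)=Y(v)\ \text{ and }\ \theta|u_3(i)-u_3(v)|\le\epsilon/2\quad\Longrightarrow\quad i\in C^\theta(v). \tag{8}
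$$

**Part 1.** The inclusion $C^\theta(v)\subseteq V_{Y(v)}$ follows from (7). Let $X=\{i:\theta|u_3(i)|>\epsilon/4\}$. Since $\|u_3\|_2=1$, we have $|X|\le16\theta^2N$. Any two nodes of one class outside $X$ satisfy the hypothesis of (8).

**Part 2.** Let $R=\lceil\eta^{-1/3}\rceil\le2\eta^{-1/3}$. At most $N/R^2\le\eta^{2/3}N$ nodes have $|u_3(i)|\ge R\epsilon$.

Cut $[-R\epsilon,R\epsilon)$ into $4R$ intervals of length $\epsilon/2$. Group the remaining nodes by their class and by the interval containing $u_3(i)$. There are at most $8R$ groups, and by (8) the crop of each such node contains its group. Groups of size at most $\eta N$ hold at most $8R\eta N\le16\eta^{2/3}N$ nodes in total. So at most $17\eta^{2/3}N$ of the $2N$ nodes have a crop of size at most $\eta N$.

**Part 3.** Define the density of a set of $s\ge2$ nodes as its number of non-loop edges divided by $\binom s2$. Call a subset of $V_0$ *bad* if its density is at most $(p+q)/2$. Call a subset of $V_1$ *bad* if its density is at least $(p+q)/2$.

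By Hoeffding's inequality, a given subset of either class with $s\ge s_0$ nodes is bad with probability at most
$$
\exp\big(-s(s-1)(p-q)^2/4\big)\le N^{-2s}.
$$
There are at most $2N^s$ such subsets of size $s$. Hence a bad set of size at least $s_0$ exists with probability at most
$$
2\sum_{s\ge s_0}N^{-s}\le4N^{-s_0}=O(N^{-3}).
$$

Suppose there is none. By part 1, crops with differently labelled centres lie in different classes. If they have the same size $s\ge s_0$, their densities lie strictly on opposite sides of $(p+q)/2$, so they are not isomorphic. Crops of different sizes are not isomorphic either. ∎
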